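# Replication Requirements for Single-Pass Storage in the Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replicated learners that read the same random examples once, in different orders fixed in advance and without communicating, are analyzed on the storage problem of a perceptron with $K$ weights. A majority vote of $O(\ln^2K)$ replicas, each with $K\,\mathrm{polylog}\,K$ bits of memory, is shown to store a small positive number of examples per binary weight without error. With real weights, $O((\ln\ln K)^{15})$ replicas of $K^{1+o(1)}$ bits suffice. Conversely, $c\ln\ln K$ replicas of $K^{2-\varepsilon}$ bits, for a small constant $c$, store only $O(K/\ln\ln K)$ examples, whatever their update rules, orders and method of combination.

## I. Introduction

Online algorithms use each example and then discard it. This saves memory, but an example that has been learned cannot be protected against later updates. The difficulty is most visible in the capacity problem of the binary Ising perceptron, where all $N$ random examples must be reproduced by $K$ binary weights. The critical capacity is about $0.83K$ examples [1], while the clipped Hebb rule stores only about $K/(\pi\ln K)$ [2].

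Alamino, Neirotti and Saad [3] proposed using the order of presentation as a resource. They run polynomially many replicas of an online message passing algorithm, each with its own order, and combine them by a white or weighted vote. Simulations with $K=21$, $10^4$ or more replicas and about ten cycles through the data led them to suggest that the critical capacity is attainable. They leave open how to choose the orders. It is not evident that any benefit survives for large $K$, since no replica sees the errors introduced by the others.

Here we study the most restrictive version of their proposal, in which each replica makes a single pass. We prove that a white vote of $n$ replicas with suitably designed rules and orders stores a constant times $K\min\{1,\sqrt n/\ln K\}$ examples. Positive capacity therefore needs only $O(\ln^2K)$ replicas. We also prove that, with $K^{2-\varepsilon}$ bits per replica, it needs at least a constant times $\ln\ln K$. For real weights this lower bound is tight up to the exponent. For binary weights a gap remains between the two bounds.

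Several lines of earlier work are related.

(a) Kim and Roche [4] obtained positive capacity by correcting weak examples with majority rules on fresh blocks of coordinates, an idea we borrow. Their algorithm returns to the examples at every stage. The algorithm of Jo and Lee [5] reaches capacity $0.327$ for Gaussian inputs, but is online in the coordinates and consults all examples at each step.

(b) Example-by-example rules with many presentations reach high capacity in simulations [6]. The single-pass guarantees in [2,7] are of order $K/\ln K$.

(c) Dagan, Kur and Shamir [8] proved that one pass needs quadratic memory to separate a specially constructed dataset given in one fixed order.

We know of no earlier proof that non-communicating single-pass learners with subquadratic memory can store an extensive random dataset without error, or of a comparable lower bound on their number.

Section II defines the problem. Section III shows that a few orders do essentially no better than two. Section IV constructs the majority vote, and Section V treats real weights. Conclusions are given in Section VI, and three technical derivations in the appendices.

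## II. Exemplar Problem – Storage by Single-Pass Replicas

Multiplying each input by its label gives independent uniform examples $x_1,\dots,x_N\in\{\pm1\}^K$. They form the rows of the data matrix. A vector $w$ *stores* them if
$$x_t\cdot w>0\qquad\text{for all }t.\tag{1}$$

A *system* consists of $n$ replicas, each holding $S$ bits. Each reads every example once, in its own order, and updates its state by an arbitrary time-dependent rule. The orders do not depend on the data. The output $w$ is any function of the final states, and shared randomness is allowed throughout. In the lower bound, $w$ may also depend on $\sqrt K$ further bits computed in any way from the whole dataset. This covers the energies used in the weighted vote of [3].

We write $L=\ln K$, $\ell=\ln\ln K$ and $z_+=\max(z,0)$. The letter $G$ denotes an independent standard Gaussian, and $c,C$ denote positive constants. "With high probability" means with probability tending to one as $K\to\infty$.

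Besides elementary tail and information inequalities, we use the following standard facts [9–11], where $x$ is uniform on $\{\pm1\}^K$.

* **Convex concentration (Talagrand).** If $F$ is convex and $\varkappa$-Lipschitz, then $P(|F(x)-EF|>z)\le Ce^{-cz^2/\varkappa^2}$.
* **Normal approximation.** If $g$ is 1-Lipschitz, then $|Eg(x\cdot r)-Eg(|r|G)|\le C\|r\|_\infty$.
* **Entropy inequality.** $E_PF\le \mathrm{KL}(P\|P_0)+\ln E_{P_0}e^F$.
* **Matrix norm.** For $N\le K$, the data matrix has norm at most $C\sqrt K$ except with probability $2e^{-K}$.
* **Freedman's inequality.** A martingale with increments bounded by $R$ exceeds $z$, while its total conditional variance is at most $V$, with probability at most $e^{-z^2/(2V+2Rz)}$.

## III. Few Orders of Presentation

### A. Two orders

For a set $V$ of coordinates and coefficients $c\in\mathbb R^N$, put
$$w_V(c)=\frac1{\sqrt{N|V|}}\sum_tc_t\,x_t|_V,\qquad \langle c,c'\rangle=\frac1N\sum_tc_tc_t'.\tag{2}$$
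If $c$ is independent of the columns in $V$, then
$$x_t\cdot w_V(c)=c_t\sqrt{|V|/N}+\text{noise}.\tag{3}$$
Given $c$, the noise is a weighted sum of independent signs. It is sub-Gaussian with variance parameter at most $\langle c,c\rangle$.

Take disjoint sets $V_0,V_+,V_-$ of size $\lfloor K/3\rfloor$ and let $\gamma^2=|V_0|/N$. On $V_0$ use the Hebb rule $c=1$. It gives example $t$ the field $\gamma+U_t^++U_t^-$, where $U_t^+$ comes from earlier examples and $U_t^-$ from later ones.

A forward replica knows $U_t^+$ when it reads $x_t$, and a backward replica knows $U_t^-$. They can therefore form $w_{V_\pm}(c^\pm)$ with $c_t^\pm=(-U_t^\pm-\gamma/4)_+/\gamma$. By (3), the total field is at least $\gamma/2$ plus noise.

For $N\le K/(200\ell)$ we have $E(c_t^\pm)^2\le e^{-\gamma^2/32}\le L^{-2}$. The noise parameter is then at most $1/L$ with high probability, and a union bound gives (1). Thus two replicas with real weights store order $K/\ell$ examples. The next result shows that many more replicas gain only a constant factor.

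**Result 1.** *There are constants $c_0,C_0>0$ such that, for every fixed $\varepsilon>0$, any system with $n\le c_0\ln\ln K$ and $S\le K^{2-\varepsilon}$ stores $N\ge C_0K/\ln\ln K$ examples with probability $o(1)$. This holds for real outputs, and hence for binary ones.*

The proof shows that the fields of a successful system obey Stein's Gaussian integration by parts identity, which is incompatible with their all being positive.

### B. Gaussian response

We call $g$ *admissible* if $\sup|g|$ and the total variation of $g'$ are at most a fixed power of $L$. For a set $A$ of examples, write $X_A$ for its data and
$$v_A=\frac1{\sqrt{NK}}\sum_{u\in A}x_u .$$
The following lemma is derived in Appendix A. It says that, after a short label is revealed, the unpredictable part of a vector acts on a forgotten example as Gaussian noise.

**Lemma.** *For $0<\varepsilon<1/2$ there is $\delta>0$ such that the following holds for large $K\ge N$. Let $|T|\ge K/L$, and let $Y,Z$ be finitely valued with*
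$$I(X_T;Z)\le K^{2-\varepsilon},\qquad I(X_T;Y\mid Z)\le K^{1-\varepsilon/4}.$$
*Let $m$ and $v$ be determined by $(Y,Z)$, with $|m|\le1$. Suppose that $v=0$, or that $v=v_A$ with $X_A$ independent of $(X_T,Z)$. Choose $t\in T$ uniformly, and let $Z^*$ consist of $t$, $Z$ and the examples of $T$ with smaller index.*

*Then there is a label $J=J(Z^*,Y)$ with $H(J\mid Z^*)\le K^{1-\varepsilon/3}$ such that $\bar m=E[m\mid Z^*,J]$ satisfies $E|\bar m\cdot v|\le K^{-\delta}$ and*
$$\Big|E\chi\, g\big(x_t\cdot(m+\xi v)\big)-E\chi\, g\big(x_t\cdot\bar m+|m-\bar m+\xi v|\,G\big)\Big|\le K^{-\delta}\tag{4}$$
*for every admissible $g$, every $|\xi|\le1$ and every weight $\chi=\chi(Z^*,Y)\in[-2,2]$.*

### C. Proof of Result 1

Take $C_0=2\cdot10^5$. Treat surplus examples as part of the shared randomness, and fix that randomness. We may then assume that $N$ is a power of two with $\alpha=N/K\in[C_0/2\ell,\,C_0/\ell]$. Decreasing $\varepsilon$, assume $\varepsilon<1/2$ and $2nS\le K^{2-\varepsilon}$. Normalize $|w|=1$ and put
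$$h_t=x_t\cdot w,\qquad \rho=L^{1/500},\qquad a_0=L^{-1/100},\qquad \eta=L^{-1/5}.$$

Each run is assigned a *status*. It is "failure" if (1) fails, and "small" if (1) holds and the median field is at most $a_0$. Otherwise it is the power of two $a$ with $a\le\text{median}<2a$. There are $O(L)$ possible values.

**Separating the orders.** For distinct examples $u,t$, let $j_i$ be the first binary digit at which their positions in order $i$ differ. Its average over pairs is at most $2$. Hence at most $N^2/50$ pairs have $\sum_ij_i>100n$.

Classify the other pairs by the first $j_i$ digits of the position of $u$ in each order. There are at most $4^{100n}$ classes, which is at most $L^{1/1000}$ for small $c_0$. Each class is a rectangle $A\times B$ such that, in every order, all of $A$ precedes all of $B$ or conversely. (Reducing several orders to two parties goes back to Alon and Maass [12].)

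Discard rectangles with a side smaller than $N/(50\cdot4^{100n})$. The rest are disjoint, have sides at least $K/\rho$, and cover all but $N^2/16$ pairs. Fix one of them.

**The output is predictable.** Let $R$ be the data outside $A\cup B$. Collect the following states.

* $M_A$: the states just after $A$ of the replicas that read $A$ first.
* $M_B$: the states just after $B$ of the other replicas.
* $M_A'$: the final states of those other replicas.

Given $R$, these are functions of $X_A$, of $X_B$, and of $(X_A,M_B)$, respectively. Thus $X_A$ and $X_B$ remain independent given $Z=(R,M_A,M_B,M_A')$. Moreover, $w$ is determined by $Z$, $X_B$ and the $\sqrt K$ extra bits.

The lemma therefore applies with $T=A$, $Y=(w,\text{status})$, the vector $w$ and $v=0$. Call its random index $u$, its label $J_1$ and its conditional mean $m$. Let $\chi_0$ indicate success, and put $r=w-m$.

The function $g(z)=\min(1,(-z)_+)$ vanishes at $h_u$ on success, so (4) gives
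$$E\chi_0\,g(x_u\cdot m+|r|G)\le K^{-\delta}.$$
If $|r|>L^{-1/4}$ and $x_u\cdot m\le\frac12\sqrt{\delta L}\,|r|$, the average over $G$ is at least $K^{-\delta/2}$. Together with success, this case therefore has probability at most $K^{-\delta/2}$.

In the remaining case with $|r|>L^{-1/4}$, we have $x_u\cdot m>2z$ for $z=\sqrt\delta L^{1/4}/4$. Apply (4) to a ramp rising from $0$ at $z$ to $1$ at $2z$. Since $Eh_u^2\le C\rho$, this case has probability at most
$$2P(h_u>z)+2K^{-\delta}=O(\rho L^{-1/2}).$$
Hence $E\chi_0|r|^2=O(\rho L^{-1/2})$. With the matrix norm bound, for an independent uniform $t\in B$,
$$E\chi_0|w-m|^2\le\eta^2,\qquad E\chi_0(h_t-x_t\cdot m)^2\le\eta^2.\tag{5}$$

Apply the lemma a second time, to the vectors $m$ and $v=v_A$, with
$$T=B,\qquad Z=(R,M_B,u),\qquad Y=(X_A,J_1,\text{status}).$$
Here $X_A$ is independent of $(X_B,Z)$, and $(X_A,Z)$ determines the variable $Z^*$ of the first application. Thus $I(X_B;Y\mid Z)\le K^{1-\varepsilon/3}+O(L)$, as required. From now on (4) refers to this application. Its conditional mean $\bar m$ satisfies $I(X_A;\bar m)\le K^{1-\varepsilon/3}$.

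**The fields are not too small.** Suppose the run succeeds, the matrix norm bound holds and $|w-\bar m|\le2/\rho$. Then $|\bar m|\ge1/2$, and the average of $(-x_{u'}\cdot\bar m)_+^2$ over $u'\in A$ is $O(1/\rho)$.

For a fixed vector of length at least $1/2$, each field is at most $-1/4$ with probability at least $3/32$, by the Paley–Zygmund inequality. Such a small average would then have probability at most $e^{-c|A|}$. By the entropy inequality, its actual probability is at most
$$\frac{I(X_A;\bar m)+\ln2}{c|A|}=o(1).$$
With (5), success together with $|m-\bar m|<1/\rho$ has probability $o(1)$.

Now use (4) with $\xi=0$, the weight $\chi_0\mathbf 1\{|m-\bar m|\ge1/\rho\}$, and a trapezoid equal to $1$ on $[-2a_0,2a_0]$ and supported on $[-3a_0,3a_0]$. The Gaussian side is at most $3a_0\rho$. Using (5) again,
$$P(\text{success},\ h_t\le a_0)\le3a_0\rho+\eta^2/a_0^2+o(1)=o(1).\tag{6}$$
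This holds uniformly over rectangles. A run with status "small" has at least $7N^2/16$ covered pairs with $h_t\le a_0$, so that status has probability $o(1)$.

By the matrix norm bound, it remains to consider the $O(\ell)$ statuses $a\in[a_0/2,L]$.

**Integration by parts.** Fix such an $a$ and let $b=\ell/(20a)$, so that $b\le L^{1/90}$. Take a fixed smooth $\psi$ that equals $e^{-z}$ for $z\ge0$ and vanishes for $z\le-1$. Put $g(z)=-\psi(bz)/b$ and $f=g'$. Then $f(z)=e^{-bz}$ for $z\ge0$.

Call $t$ *good* if it has at least $3N/4$ covered partners. At least $3N/4$ examples are good. Let $\chi$ indicate that the status is $a$ and that $t$ is good.

Subtract (4) at $\xi=0$ from (4) at $\xi=K^{-\delta/2}$, and divide by $\xi$. Since $\partial_VEg(y+\sqrt VG)=\frac12Eg''(y+\sqrt VG)$, Taylor expansion gives
$$E\chi\,(x_t\cdot v)f(x_t\cdot m)=E\chi\,\big((m-\bar m)\cdot v\big)f'\big(x_t\cdot\bar m+|m-\bar m|G\big)+O(K^{-\delta/3}).$$
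The contribution of $\bar m\cdot v$ is negligible by the lemma. Apply (4) once more, to $f'$ with weight $\chi\,m\cdot v$; we have $|v|\le2$ except with exponentially small probability. This turns the right side into $E\chi\,(m\cdot v)f'(x_t\cdot m)+O(K^{-\delta/3})$.

Finally, (5) and Cauchy–Schwarz allow us to replace $m$ by $w$:
$$\Big|E\chi\big[(x_t\cdot v_A)f(h_t)-(w\cdot v_A)f'(h_t)\big]\Big|\le C(1+b^2)\eta.\tag{7}$$

Let $v^t$ be the sum of $v_A$ over the rectangles with $t\in B$, and let $U_t=x_t\cdot v^t$. Summing (7) with weights $|B|/N$ gives
$$E\,\mathbf 1\{\text{status}=a\}\,\frac1N\sum_{t\ \rm good}e^{-bh_t}\big(U_t+b\,w\cdot v^t\big)\le L^{-1/6}.\tag{8}$$

**Conclusion.** Under status $a$ all fields are positive, and a good $t$ has at least $N/4$ covered partners with field at least $a$. Hence $b\,w\cdot v^t\ge2\Lambda$, where $\Lambda=\ell\sqrt\alpha/160$ satisfies $\Lambda^2/2\ge\ell$. Each summand in (8) is therefore at least
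$$\Lambda e^{-bh_t}-(-U_t-\Lambda)_+.$$

At least $N/4$ good examples have $h_t\le2a$, and for these $e^{-bh_t}\ge L^{-1/10}$. Also, $U_t$ is a sum of at most $NK$ independent signs divided by $\sqrt{NK}$, so $E(-U_t-\Lambda)_+\le1/L$. Equation (8) now gives $P(\text{status}=a)=O(L^{-1/15})$. Summing over the $O(\ell)$ values of $a$ proves Result 1. ∎

## IV. Replicated Corrections and the Majority Vote

With two orders, the corrections themselves go unchecked. To check them, we arrange the replicas in a tree.

Each replica $\tau$ owns a private set $V_\tau$ of coordinates. The root applies the Hebb rule. A child $\sigma$ of $\tau$ is responsible for a set $W_\sigma$ of examples, and *its order is the order of $\tau$ with $W_\sigma$ moved to the end*. It first recomputes what its parent would do without $W_\sigma$. It then reads $W_\sigma$ and repairs the observed damage on its own coordinates. No communication is needed.

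**Result 2.** *There is $c_1>0$ such that, for every odd $n$ and every*
$$N\le c_1K\min\{1,\sqrt n/\ln K\},$$
*some system of $n$ replicas produces vectors $b^1,\dots,b^n\in\{\pm1\}^K$ whose white vote $\operatorname{sgn}\sum_ib^i$ stores all $N$ examples with high probability. The memory of each replica, its time per example and the shared random seed are all $K\,\mathrm{polylog}\,K$.*

### A. The algorithm

Let $J\ge0$ be the largest integer with $2^{J+2}\le\min(n,L^2)$, or $0$ if there is none. Let $\bar N$ be the largest power of two with
$$\alpha:=\bar N/K\le\alpha_0\,2^{J/2}/L,$$
where $\alpha_0$ is a small constant. It suffices to store $N\le\bar N$ examples. Absent examples receive coefficient zero. Put $\Gamma=K/\sqrt{\bar N}$.

A *block of level $j$* is a dyadic interval of $2^{-j}\bar N$ indices. Write $W^+$ for the block of the previous level containing $W$, and $W_j(t)$ for the level-$j$ block containing $t$.

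The root has $g=1$. In general define $J_\tau$ by $2^{J_\tau}=\max(1,2^Jg_\tau)$. Replica $\tau$ has a child $\sigma=(\tau,W)$ for each block $W$ of level $1\le j\le J_\tau$, with $W_\sigma=W$ and $g_\sigma=8^{-j}g_\tau$. Since $\sum_{j\ge1}2^j8^{-j}=1/3$,
$$\sum_\tau g_\tau\le3/2.\tag{9}$$
For $J\ge1$ the tree therefore has at most $1+3\cdot2^J\le n$ nodes, and for $J=0$ it has one. Its depth is at most $J$, and every $g_\tau\ge8^{-J}$.

Give each non-root node $\lceil g_\tau^4K\rceil$ coordinates and the root the rest. Then $g_\tau^4K/2\le|V_\tau|\le2g_\tau^4K$.

Let $E$ range over unions of level-$J$ blocks. A superscript $E$ denotes a computation with the examples in $E$ omitted, and coefficients vanish on $E$. With shared independent $z_k$, uniform on $[-2,2]$, put
$$y^E_{\tau,k}=z_k+\sum_tc^E_{\tau,t}\,x_{tk},\qquad k\in V_\tau.\tag{10}$$
The nonzero coefficients of the root equal $\bar N^{-1/2}$.

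Let $\phi_0=0$, and for $j\ge1$ let $\phi_j(y)$ be $2^{j/2}y$ clipped to $[-1,1]$. For a child $\sigma=(\tau,W)$ with $W$ of level $j$, define
$$\Delta^E_\sigma=\phi_j\big(y_\tau^{E\cup W}\big)-\phi_{j-1}\big(y_\tau^{E\cup W^+}\big),\qquad\theta_\sigma=10^{-3}\,\Gamma g_\tau2^{-j/8},$$
$$c^E_{\sigma,t}=\frac6{|V_\sigma|}\big(-x_t\cdot\Delta_\sigma^E-\theta_\sigma\big)_+\qquad(t\in W\setminus E).\tag{11}$$
Here $\Delta_\sigma^E$ is supported on $V_\tau$, and all other coefficients vanish. By induction, $c_\tau^E$ uses no example in $E$, and it uses only the columns of strict ancestors of $\tau$.

On $V_\tau$, replica $\tau$ votes $\operatorname{sgn}y_\tau^\emptyset$. The other $n-1$ replicas cast fixed votes there, half positive and half negative. The vote thus splices the pieces into one binary vector $b$.

To compute $y_\sigma^E$, run two copies of the parent's procedure, omitting $E\cup W$ and $E\cup W^+$, and then read $W$. This takes one pass and $O(2^J)$ stored vectors. Each level magnifies rounding errors by at most $K^{O(1)}$, and with high probability no $|y^\emptyset_{\tau,k}|$ is below $K^{-2}$. Hence $O(L^2)$ bits per number suffice.

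### B. Proof of Result 2

Write $d(E,E')=|E\triangle E'|/\bar N$. The essential property is that, with high probability,
$$\sum_t\big(c^E_{\tau,t}-c^{E'}_{\tau,t}\big)^2\le d(E,E')\qquad\text{for all }\tau,E,E'.\tag{12}$$
Every correction is thus as stable as the Hebb rule. This is derived in Appendix B.

Condition on coefficients of $\tau$ satisfying (12), and suppose $d(E,E')\le2^{-j}$. The difference $y^E_{\tau,k}-y^{E'}_{\tau,k}$ has mean square at most $2^{-j}$ and is independent of $z_k$. For $j\ge1$, the values $\operatorname{sgn}y^E_{\tau,k}$ and $\phi_j(y^{E'}_{\tau,k})$ can differ only if
$$|y^E_{\tau,k}|\le2^{-j/2}+|y^E_{\tau,k}-y^{E'}_{\tau,k}|.$$
Averaging over $z_k$ gives
$$\mathbb E\big(\operatorname{sgn}y^E_{\tau,k}-\phi_j(y^{E'}_{\tau,k})\big)^2\le4\cdot2^{-j/2},\tag{13}$$
which is also true for $j=0$.

Fix an example $t$. For $k\in V_\tau$ put
$$Y_k=x_{tk}\Big[\operatorname{sgn}y^\emptyset_{\tau,k}-\phi_{J_\tau}\big(y_{\tau,k}^{W_{J_\tau}(t)}\big)\Big].$$
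The vectors $\Delta^\emptyset_\sigma$ telescope along the blocks containing $t$. Consequently
$$x_t\cdot b=\sum_kY_k+\sum_{\sigma\ne\text{root},\ t\in W_\sigma}x_t\cdot\Delta^\emptyset_\sigma.\tag{14}$$

Reveal the columns, with their $z_k$, one at a time and ancestors first. The second term in $Y_k$ has conditional mean zero, because its argument does not involve $x_{tk}$.

For the first term, put $c=c^\emptyset_{\tau,t}$ and $y=\sum_{u\ne t}c^\emptyset_{\tau,u}x_{uk}$. Averaging over $x_{tk}$ and $z_k$ gives one quarter of the length of $[y-c,y+c]\cap[-2,2]$. Taking $E=\emptyset$ and $E'$ to be all indices in (12) shows that $c\le1$ and $\mathbb Ey^2\le1$. Hence $P(|y|\le2)\ge3/4$, and the conditional mean of $Y_k$ is at least $3c/16\ge c/6$.

The conditional means on the root therefore sum to at least $\Gamma/12$. By (11), those on $V_\sigma$, added to $x_t\cdot\Delta_\sigma^\emptyset$, give at least $-\theta_\sigma$. By (9), the thresholds relevant to $t$ sum to less than $\Gamma/50$. Thus
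$$x_t\cdot b>\Gamma/20+M_t,$$
where $M_t$ is the martingale sum of the centered $Y_k$.

The increments of $M_t$ are at most $4$. By (13) and (9), its total conditional variance is at most
$$\sum_\tau8g_\tau^4K\,(2^Jg_\tau)^{-1/2}\le12K\,2^{-J/2}.$$
Freedman's inequality bounds the probability that (12) holds and example $t$ fails by $\exp[-2^{J/2}/(10^4\alpha)]$. This is at most $K^{-2}$ for small $\alpha_0$. A union bound over $t$ proves Result 2. ∎

## V. Real-Valued Weights

In Section IV, the variance that an example cannot check decreases only as $n^{-1/2}$. Without clipping, we can split each output into parts involving few groups of examples, and let different orders check different parts.

**Result 3.** *There is $\alpha_1>0$ such that a deterministic system of $O((\ln\ln K)^{15})$ replicas, each with $K^{1+o(1)}$ bits, stores any $N\le\alpha_1K$ examples with high probability. Its output is the sum of real vectors produced by the replicas.*

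### A. The algorithm

By Section III A we may assume $N\ge K/(200\ell)$. Split the examples into $Q=\lceil L\rceil$ nearly equal groups, of sizes $\omega_iN$ with $\omega_i\le2/Q$.

We use a tree with the same rule for orders as before. The root has $r=1$. A node $\tau$ with $r_\tau\le\ell$ has a child $\sigma=(\tau,p,a)$ for each prime $p\le\ell^6$ and each residue $a$ modulo $p$. The set $W_\sigma$ consists of the groups $i\equiv a\pmod p$, and $r_\sigma=p\,r_\tau$.

Since $\sum_pp^{-2}<1/2$, we have $\sum_\tau r_\tau^{-3}<2$. Hence at most $2\ell^3$ nodes have children, and there are $O(\ell^{15})$ nodes in all. Take disjoint coordinate sets with $|V_\tau|=\lfloor K/(2r_\tau^3)\rfloor$.

For a set $I$ of groups and $i\notin I$, let $\pi(i,I)$ be the least prime modulo which no element of $I$ is congruent to $i$. Separation by residues is a familiar device in group testing [13]. Put
$$\mathcal H_{i,p}=\{I:\ |I|\le\ell^2,\ i\notin I,\ \pi(i,I)=p\}.$$

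A superscript $F$ now denotes the groups that are *kept*. It ranges over sets of size at most $\ell^2$ and the full set $[Q]$. The coefficients $c^F$ of the root equal $1/2$ on the groups in $F$ and vanish elsewhere. For $|I|\le\ell^2$, define the components
$$c_{\tau,I}=\sum_{F\subseteq I}(-1)^{|I\setminus F|}c_\tau^F.$$

For a child $\sigma=(\tau,p,a)$, let $\lambda_\sigma=p^3/(C_1r_\tau^9)$, where $C_1\ge1$ is a constant chosen below. For $t$ in a group $i\in F$ with $i\equiv a$, set
$$\Delta^F_{\sigma,i}=\sum_{I\in\mathcal H_{i,p},\ I\subseteq F}w_{V_\tau}(c_{\tau,I}),\qquad c^F_{\sigma,t}=\frac1{3p^3}\exp\Big(-\lambda_\sigma x_t\cdot\Delta^F_{\sigma,i}-\tfrac12\lambda_\sigma^2|\Delta^F_{\sigma,i}|^2\Big).\tag{15}$$
All other coefficients vanish. The output is
$$w=\sum_\tau e^{-r_\tau}\,w_{V_\tau}\big(c_\tau^{[Q]}\big).$$

By induction, $c_\tau^F$ uses only the groups in $F$ and the columns of strict ancestors. Every $I\in\mathcal H_{i,p}$ avoids $W_\sigma$. Replica $\sigma$ can therefore compute all its vectors $\Delta$, by the parent's procedure, before it reaches $W_\sigma$. It stores $e^{O(\ell^3)}=K^{o(1)}$ vectors.

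### B. Proof of Result 3

The overlaps are described by deterministic measures $\mu_\tau$ on sets of groups. At the root, $\mu(\{i\})=\omega_i/4$. For a child, put
$$\int\Phi\,d\mu_\sigma=\frac1{9p^6}\sum_{i\equiv a}\omega_i\sum_{k\ge0}\frac{\lambda_\sigma^{2k}}{k!}\int_{\mathcal H_{i,p}^k}\Phi\big(\{i\}\cup I_1\cup\dots\cup I_k\big)\,d\mu_\tau^{\otimes k}.\tag{16}$$
We claim that, for every node and every $i$,
$$\mu_\tau(I\ni i)\le1/Q,\qquad\int e^{|I|/r_\tau}\,d\mu_\tau\le1.\tag{17}$$

This holds at the root. Suppose it holds at $\tau$, and let $p$ be large. There are at least $p^{0.9}$ primes below $p$. If $\pi(i,I)\ge p$ and $|I|\le p^{1/3}$, some $i'\in I$ has $i-i'$ divisible by $s=\lceil\sqrt p\rceil$ of them. The number of such $i'\ne i$ is at most
$$\frac Q{s!}\Big(\sum_{p'<p}\frac1{p'}\Big)^s\le Qe^{-s}.$$
Using both parts of (17), and adjusting the constant for small $p$, we get
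$$\mu_\tau\big(i\notin I,\ \pi(i,I)\ge p\big)\le Ce^{-p^{1/3}/r_\tau}.\tag{18}$$
Since $r_\sigma\ge2r_\tau$, Cauchy–Schwarz gives
$$\lambda_\sigma^2\int_{\mathcal H_{i,p}}e^{|I|/r_\sigma}\,d\mu_\tau\le C\lambda_\sigma^2\,r_\tau^{18}p^{-6}\le1\tag{19}$$
for large $C_1$. By (16), the two quantities in (17) for $\sigma$ are at most $e(2+\lambda_\sigma^2)/(9p^6Q)$ and $e^2/(9p^6)$. As $\lambda_\sigma\le p^3$, the claim follows.

Appendix C shows that, with high probability, for all $\tau,F,F'$,
$$\langle c_\tau^F,c_\tau^{F'}\rangle=\mu_\tau(I\subseteq F\cap F')+O(K^{-1/5}).\tag{20}$$
The vectors $c^F_\tau$ thus have nearly the same inner products as the functions $\mathbf 1\{I\subseteq F\}$ in $L^2(\mu_\tau)$. By Möbius inversion, $c_{\tau,I}$ corresponds to the indicator of the single set $I$.

Fix $t$ in group $i$. For a node with children, let
$$d_\tau=c_\tau^{[Q]}-\sum_{p\le\ell^6}\ \sum_{I\in\mathcal H_{i,p}}c_{\tau,I},$$
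and for a leaf let $d_\tau=c_\tau^{[Q]}$. In both cases the $t$-th entry is $c^{[Q]}_{\tau,t}$.

For a node with children, (17), (18) and (20) give
$$\langle d_\tau,d_\tau\rangle=\mu_\tau\big(i\in I\text{ or }|I|>\ell^2\text{ or }\pi(i,I)>\ell^6\big)+O(K^{-1/6})=O(1/L).$$
For a leaf, $\langle d_\tau,d_\tau\rangle\le2$ and $e^{-r_\tau}<1/L$.

Apply (3) to each $d_\tau$, revealing ancestors first. The combined noise has variance parameter
$$\sum_\tau e^{-2r_\tau}\langle d_\tau,d_\tau\rangle=O(1/L).$$
With high probability it is therefore bounded by a constant for all $t$ simultaneously.

The rest of $x_t\cdot w$ consists of the root's contribution, at least $\frac18\sqrt{K/N}$, and one term
$$e^{-r_\tau}U+e^{-r_\sigma}\sqrt{|V_\sigma|/N}\;c^{[Q]}_{\sigma,t},\qquad U=x_t\cdot\Delta^{[Q]}_{\sigma,i},\tag{21}$$
for each child $\sigma=(\tau,p,a)$ responsible for $t$.

Appendix C also gives $\lambda_\sigma|\Delta|\le2$. Hence (21) is at least $e^{-r_\tau}(U+Ae^{-\lambda_\sigma U})$, with $\lambda_\sigma A\ge e^{-Cr_\sigma}$. The minimum of the bracket over $U$ is $(1+\ln(\lambda_\sigma A))/\lambda_\sigma$. Thus (21) is at least
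$$-Ce^{-r_\tau}r_\tau^{10}p^{-2}.$$
These bounds sum to a constant, because $\sum_\tau r_\tau^{-3}<2$. Therefore $x_t\cdot w\ge\frac18\sqrt{K/N}-C\ge1$ when $\alpha_1$ is small.

Finally, with high probability every $|\lambda_\sigma x_t\cdot\Delta^F_{\sigma,i}|$ in (15) is at most $L$. Each of the $O(\ln\ell)$ levels then magnifies rounding errors by at most $K^{O(1)}$, so $O(L^2)$ bits per number suffice. ∎

## VI. Conclusions

Different orders of presentation can replace repeated presentation. For single-pass replicas with $K^{2-\varepsilon}$ bits, $0<\varepsilon<1$, the number needed for positive capacity is $(\ln\ln K)^{\Theta(1)}$ with real weights. From two replicas up to $c_0\ln\ln K$, the real-weight capacity stays at order $K/\ln\ln K$.

For binary weights and a white vote, the number needed lies between constant multiples of $\ln\ln K$ and $\ln^2K$. We have not closed this gap. Our constructions use purpose-built rules in place of message passing, and their capacities are small constants. The lower bound does not cover repeated cycles or data-dependent orders. Whether replication can approach the critical capacity, as suggested in [3], is not settled here.

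## Appendix A: Derivation of the Gaussian Response

By the chain rule,
$$I(x_t;Z^*)\le LK^{1-\varepsilon},\qquad I(x_t;Y\mid Z^*)\le LK^{-\varepsilon/4}.$$
Both integrands in (4) are bounded by a power of $L$. By Pinsker's inequality, we may therefore take $x_t$ and $Y$ to be independent given $Z^*$, at a cost of $K^{-\varepsilon/8+o(1)}$.

**The label.** We use an elementary version of the decomposition of a measure into pieces of small covariance [14]. Fix $Z^*$, and put $q=(m,v)\in\mathbb R^{2K}$ and $\zeta=K^{-1+\varepsilon/2}$.

Let $J_0$ be $m$ with each entry rounded toward zero to a multiple of $K^{-1/4}$. It has at most $\sqrt K$ nonzero entries, so $H(J_0)=O(\sqrt KL)$. Among partitions of the values of $q$ that refine $J_0$, choose $J$ to minimize
$$E|q-\bar q|^2+\zeta H(J),\qquad\bar q=(\bar m,\bar v)=E[q\mid J].$$
Since $E|q|^2\le2$, comparison with $J_0$ gives $H(J)\le H(J_0)+2/\zeta\le K^{1-\varepsilon/3}$.

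Within a cell, let $p$ be the probability that $q-\bar q$ has component at least $z>0$ in a given direction. Splitting off that event lowers the squared error in the cell by at least $pz^2$, and raises its entropy by at most $p\ln(e/p)$. Minimality gives $p\le e^{1-z^2/\zeta}$. Every cell therefore has covariance at most $6\zeta$ times the identity.

**Concentration.** By linearity we may assume that $\chi\ge0$, and we may write $g$ as a difference of two convex functions with polylogarithmic Lipschitz constants. Let $g_1$ be one of them. For fixed $(Z^*,J)$, put
$$r=m-\bar m+\xi(v-\bar v),\qquad F_y(x)=E[\chi\,g_1(y+x\cdot r)\mid Z^*,J].$$
The function $F_y$ is convex in $x$, with Lipschitz constant $L^{O(1)}\sqrt\zeta$.

Let $d$ be the relative entropy of $x_t$ given $Z^*$ with respect to the uniform law. Apply convex concentration on a grid of mesh $1/K$ in $|y|\le2K$, followed by the entropy inequality. This gives
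$$E\sup_{|y|\le2K}|F_y(x_t)-E_{\rm unif}F_y|\le L^{O(1)}\Big(\sqrt{\zeta(d+L)}+1/K\Big).$$
Averaged over $Z^*$, the right side is at most $K^{-\varepsilon/4+o(1)}$.

Set $y=x_t\cdot(\bar m+\xi\bar v)$. Since $E\|r\|_\infty=O(K^{-1/4})$, normal approximation proves (4) with $x_t\cdot(\bar m+\xi\bar v)+|r|G$ as the Gaussian argument.

**Removing $\bar v$.** The vector $v$ is independent of $Z^*$ and satisfies $Ee^{s\cdot v}\le e^{|s|^2/2K}$. The entropy inequality with $s=K\bar v$ gives
$$E|\bar v|^2\le2H(J\mid Z^*)/K\le2K^{-\varepsilon/3}.$$
It follows that $E|\bar m\cdot v|\le E|\bar v|+\sqrt{6\zeta}$ is polynomially small.

The matrix $\Sigma=E[\bar v\bar v^{\mathsf T}\mid Z^*]$ has norm at most $1/K$. Hence $x\mapsto|\Sigma^{1/2}x|$ is convex and $K^{-1/2}$-Lipschitz, with uniform mean at most $\sqrt{\operatorname{tr}\Sigma}$. As above,
$$E|x_t\cdot\bar v|\le E|\Sigma^{1/2}x_t|\le\sqrt{E|\bar v|^2}+C\sqrt{(Ed+1)/K}.$$
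This is polynomially small too. Deleting $\bar v$ from both terms of the Gaussian argument proves the lemma for sufficiently small $\delta$. ∎

## Appendix B: Stability of the Binary Corrections

Inequality (12) holds at the root. Suppose it holds at $\tau$, and let $\sigma=(\tau,W)$ with $W$ of level $j$. Write $g=g_\tau$ and $d=d(E,E')$. We may assume $E\ne E'$, so that $d\ge2^{-J}$.

Comparing both terms of $\Delta^E_\sigma$ with $\operatorname{sgn}y_\tau^E$ and using (13) gives $\mathbb E(\Delta^E_{\sigma,k})^2\le20\cdot2^{-j/2}$. The Lipschitz constants of $\phi_j$ and $\phi_{j-1}$ give $\mathbb E(\Delta^E_{\sigma,k}-\Delta^{E'}_{\sigma,k})^2\le3\cdot2^jd$.

Given the coefficients of $\tau$, different coordinates are independent. By Hoeffding's inequality, except with probability $\exp(-K^{1-o(1)})$,
$$|\Delta_\sigma^E|^2\le42g^4K\,2^{-j/2},\qquad|\Delta_\sigma^E-\Delta_\sigma^{E'}|^2\le8g^4K\,2^jd.\tag{22}$$

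These vectors do not depend on the examples in $W$. Condition now only on the other examples and the seed, and assume (22). For $t\in W$ put $U=-x_t\cdot\Delta_\sigma^E$ and $U'=-x_t\cdot\Delta_\sigma^{E'}$. Each exceeds $\theta_\sigma$ with probability at most
$$q=e^{-cs/\alpha},\qquad s=2^{j/4}g^{-2}\ge1.$$
Cauchy–Schwarz and the bound $\mathbb E(x\cdot r)^4\le3|r|^4$ give
$$\mathbb E(U-\theta_\sigma)_+^2\le\sqrt{3q}\,|\Delta_\sigma^E|^2,\qquad \mathbb E\big[(U-\theta_\sigma)_+-(U'-\theta_\sigma)_+\big]^2\le\sqrt{6q}\,|\Delta_\sigma^E-\Delta_\sigma^{E'}|^2.$$

Use the first bound, or its analogue for $U'$, for the at most $d\bar N$ examples in $E\triangle E'$. Use the second for the others. Since $|V_\sigma|\ge2^{-12j}g^4K$, the left side of (12) for $\sigma$ has conditional mean at most
$$C\alpha\sqrt q\;2^{25j}g^{-4}\,d\le C\alpha\,s^{100}e^{-cs/2\alpha}\,d\le d/2,$$
provided $\alpha_0$ is small.

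The summands are independent. Except with probability $\exp(-cK^{0.2})$, all $|U|,|U'|$ are at most $K^{0.6}$, and each summand is then at most $K^{-0.8+o(1)}$. Hoeffding's inequality for the truncated summands bounds the probability of a deviation $d/2$ by $\exp(-K^{0.6-o(1)})$.

There are at most $L^2$ nodes and at most $4^{2^J}\le e^{L^2}$ pairs $(E,E')$. A union bound proves (12). ∎

## Appendix C: Overlaps of the Real-Valued Corrections

Equation (20) is exact at the root. Suppose it holds at $\tau$ with error at most $e_\tau\le K^{-1/5}$, and let $\sigma=(\tau,p,a)$. Below, $M$ denotes a quantity of size $e^{O(\ell^3)}$, and $\lambda=\lambda_\sigma$.

Each $\Delta^F_{\sigma,i}$ has the form $w_{V_\tau}(c)$, where $c$ is a signed sum of at most $M$ of the parent's coefficient vectors. By Möbius inversion, the inner product of the two such vectors belonging to $F$ and $F'$ is within $Me_\tau$ of
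$$s_i(F,F')=\mu_\tau\big(I\in\mathcal H_{i,p},\ I\subseteq F\cap F'\big).$$
In particular, their norms are bounded.

Given these vectors $c,c'$, the product $w_{V_\tau}(c)\cdot w_{V_\tau}(c')$ has mean $\langle c,c'\rangle$ and variance $O(1/|V_\tau|)$. By the Chebyshev and Hoeffding inequalities, except with probability $K^{-1/2+o(1)}$,
$$\big|\Delta^F_{\sigma,i}\cdot\Delta^{F'}_{\sigma,i}-s_i(F,F')\big|\le Me_\tau+K^{-1/4},\qquad\|\Delta^F_{\sigma,i}\|_\infty\le K^{-0.4}.\tag{23}$$
Together with (19), this gives $\lambda|\Delta^F_{\sigma,i}|\le2$.

Now condition only on the examples outside $W_\sigma$, and assume (23). Let $t\in W_\sigma$ belong to a group $i\in F\cap F'$. Using $\ln\cosh z=z^2/2+O(z^4)$ in (15),
$$E\,c^F_{\sigma,t}c^{F'}_{\sigma,t}=\frac1{9p^6}\exp\Big(\lambda^2\Delta^F_{\sigma,i}\cdot\Delta^{F'}_{\sigma,i}+O(\lambda^4K^{-0.6})\Big).$$
These products are independent over $t$ and have bounded variance. Hence $\langle c^F_\sigma,c^{F'}_\sigma\rangle$ is within $K^{-1/4}$ of its conditional mean, except with probability $K^{-1/2+o(1)}$.

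On the other hand, (16) gives
$$\mu_\sigma(I\subseteq F\cap F')=\frac1{9p^6}\sum_{i\in F\cap F',\ i\equiv a}\omega_i\,e^{\lambda^2s_i(F,F')}.$$
Comparing the two expressions yields $e_\sigma\le M(e_\tau+K^{-1/4})$.

The depth is $O(\ln\ell)$, so every error is at most $K^{-1/4+o(1)}$. There are only $K^{o(1)}$ choices of $(\sigma,i,F,F')$, and a union bound proves (20). ∎
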